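\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\fac}{\mathrm{fac}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\inte}{int}

\title{Approximation Schemes for Bimatrix Games\\ with Error Relative to the Distance from Rank One}
\author{Claude}
\date{Autonomous unpublished manuscript}

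\begin{document}
\maketitle

\begin{abstract}
Heyman showed that the bimatrix games which a positive affine transformation turns into rank-1 games can be recognized, and hence solved, in polynomial time. We extend this solvability result to an error guarantee for every rational bimatrix game. The \emph{defect} of a game is the distance from the sum of its payoff matrices to the matrices of rank at most one, minimized over the positive affine transformations that shrink neither player's payoffs. When distance is measured in the factorization norm $\gamma_2$, we give, for every fixed $\eta>0$, a deterministic polynomial time algorithm that finds an approximate Nash equilibrium with error at most $\eta$ times the defect. The time bound holds however small the defect is, and the equilibrium is exact when the defect is zero. For the entrywise maximum norm we obtain the same guarantee in quasi-polynomial time.
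\end{abstract}

\section{Introduction}

Every finite game has a Nash equilibrium (NE) in mixed strategies \cite{nash}, but finding one is PPAD-complete, even with two players \cite{dgp,cdt}. Much effort has therefore gone into finding tractable classes of two-player, or bimatrix, games. One useful measure of such a game is its rank, the rank of the sum of its two payoff matrices \cite{kt}. Games of rank $0$ are zero-sum and are solved by linear programming. Games of rank $1$ are also solvable in polynomial time \cite{adsul}.

A positive affine transformation (PAT) of the payoffs keeps the equilibria of a game but may change its rank. Heyman \cite{heyman} gave a fast algorithm that detects whether some PAT brings a game to rank $1$, and so obtained a manifold of polynomial time solvable games. For large games this manifold has measure zero. An arbitrarily small change in the payoffs will usually move a game off it, and the theorem then gives no information. Heyman closes by proposing the study of games that are only approximated by rank-$1$ games.

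This paper proves a version of the theorem that applies to all games. We attach to each game a defect $\delta$, which vanishes on the manifold. When the defect is measured in the factorization norm, the equilibrium error can be brought below any fixed fraction of $\delta$ in polynomial time.

\subsection{Prior Work}

Moulin and Vial \cite{mv} characterized the games that a PAT makes zero-sum. After Heyman's result for rank $1$, Heyman and Gupta \cite{hg} showed how to find a PAT of least rank for any game. This does not lead to exact algorithms at all fixed ranks, because games of rank $3$ are PPAD-hard \cite{mehta}. Hardness has also been announced for rank $2$; see \cite{adsul}.

There are two known ways to treat a game that is close to a tractable class. The first is to solve a nearby tractable game, as Pi, Heyman and Gupta \cite{phg} do with zero-sum games. The resulting error bound is a constant multiple of the distance between the two games, and more running time does not reduce it.

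The second is to enumerate a net of possible payoff vectors. For payoffs in $[0,1]$, Lipton, Markakis and Mehta \cite{lmm} find an $\varepsilon$-NE of an $n\times n$ game in time $n^{\bigO(\log n/\varepsilon^2)}$. Faster schemes are known when the sum of the payoff matrices has fixed rank (Kannan and Theobald \cite{kt}), has small approximate rank (Alon, Lee, Shraibman and Vempala \cite{alsv}), or is sparse (Barman \cite{barman}). In these schemes $\varepsilon$ is measured against the size of the payoffs or of their sum, and the time bound grows at least like a power of $1/\varepsilon$. A defect can be exponentially small in the length of the input, and the bounds for reaching an error below it are then exponential. In particular, these schemes do not recover the exact algorithm for rank $1$.

Our proof uses several known tools. Locating a zero by bisection with a degree or parity invariant goes back at least to Kearfott \cite{kearfott}, and it underlies the fixed point algorithm of Chen and Deng \cite{cd}. Interpolating a set-valued map on a grid is due to Eaves \cite{eaves}. Building chain maps from acyclic carriers on a cubical grid is standard in computational homology \cite{kmm}. We credit the other tools where we use them.

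\subsection{Our Contribution}

For a rational $m\times n$ game of bit-length $\LL$ and $\eta\in(0,1]$, our algorithm \textsc{ASR1} finds an approximate NE with error at most $\eta\delta$. If $\delta$ is measured in the factorization norm, the running time is
\[
(mn)^{\bigO(\eta^{-2}\log(2/\eta))}\,\LL^{\bigO(1)}.
\]
If $\delta$ is measured entrywise, the running time is quasi-polynomial for fixed $\eta$. Neither bound depends on $\delta$. The case $\delta=0$ contains the polynomial time solvability of Heyman's manifold. We also obtain exact equilibria on a class of full dimension that contains the manifold. We do not improve the speed of Heyman's recognition step, which is already linear in the number of payoffs.

The difficulty is the following. The rank-$1$ algorithm of \cite{adsul} bisects over one parameter. At each value it solves a zero-sum game, and the solution says which way to move. Off the manifold this auxiliary game is no longer zero-sum, and different equilibria of it can point in opposite directions. We compress the deviation from rank $1$ to $k$ dimensions and let a Brouwer degree choose the direction. For the factorization norm $k$ is logarithmic in $mn$. We compute the degree in time singly exponential in $k$, so the whole algorithm is polynomial.

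\subsection{Notation}

Vectors are bold and are columns. The all ones vector of length $n$ is $\vv 1_n$, the $j$th unit vector is $\vv e_j$, and $\Delta_n$ is the set of probability vectors in $\R^n$. A matrix $X$ has entries $x_{ij}$, rows $X_{(i)}$ and columns $X^{(j)}$. The closed Euclidean unit ball of $\R^k$ is $\Ball$. Running times count bit operations, and $\LL$ is the total bit-length of the input game. We assume $m,n\geq2$.

\section{Preliminaries}

In the bimatrix game $(m,n,A,B)$, the players choose $\vv p\in\Delta_m$ and $\vv q\in\Delta_n$ and receive $\vv p^\T A\vv q$ and $\vv p^\T B\vv q$.

\begin{definition}
The \emph{regret} of $(\vv p,\vv q)$ is
\[
\reg(\vv p,\vv q)=\max_i\,(A\vv q)_i+\max_j\,(B^\T\vv p)_j-\vv p^\T(A+B)\vv q .
\]
\end{definition}

This is the sum of what the two players can gain by deviating. A pair of regret $0$ is an NE, and a pair of regret at most $\varepsilon$ is an $\varepsilon$-NE.

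\begin{definition}
A \emph{PAT} of $(m,n,A,B)$ is a game $(m,n,\hat A,\hat B)$ with
\[
\hat A=\alpha A-\vv 1_m\vv u^\T,\qquad \hat B=\beta B-\vv v\vv 1_n^\T,
\]
where $\alpha,\beta>0$, $\vv u\in\R^n$ and $\vv v\in\R^m$. It is \emph{non-shrinking} if $\alpha,\beta\geq1$.
\end{definition}

A PAT multiplies the two players' gains from deviating by $\alpha$ and $\beta$. Hence the regret of a pair in the original game is at most its regret in any non-shrinking PAT.

To pass from approximate to exact equilibria we use the polyhedra
\[
P=\{(\vv p,t)\in\Delta_m\times\R: B^\T\vv p\leq t\vv 1_n\},\qquad
P'=\{(\vv q,s)\in\Delta_n\times\R: A\vv q\leq s\vv 1_m\}.
\]
Call $(\vv p,\vv q)$ a \emph{vertex pair} if $\vv p$ comes from a vertex of $P$ and $\vv q$ from a vertex of $P'$. The \emph{margin} $\mu$ of the game is the least positive regret of a vertex pair, with $\mu=\infty$ if there is none. The next lemma is standard, and we prove it in Appendix~\ref{app:aux}.

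\begin{lemma}\label{lem:round}
In a rational game, any rational pair of strategies can be replaced in polynomial time by a vertex pair of no larger regret. One can also compute in polynomial time a rational $\mu_0$ with $2^{-\LL^{\bigO(1)}}\leq\mu_0\leq\mu$.
\end{lemma}

\section{Problem Formulation and Main Results}

We use two norms on $\R^{m\times n}$. The maximum norm is $\|X\|_{\max}=\max_{i,j}|x_{ij}|$. The factorization norm, usually called $\gamma_2$, is
\[
\|X\|_{\fac}=\min\Big\{\max_i\|\vv s_i\|_2\cdot\max_j\|\vv t_j\|_2\;:\;x_{ij}=\vv s_i^\T\vv t_j\text{ for all }i,j\Big\},
\]
where the vectors may have any dimension. Taking $\vv t_j=\vv e_j$ shows that $\|X\|_{\fac}$ is at most the largest Euclidean length of a row. It is therefore at most the spectral norm and at most the Frobenius norm.

\begin{definition}\label{def:defect}
The \emph{defect} of $(m,n,A,B)$ in a norm $\|\cdot\|$ is
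\[
\delta=\inf\big\|\hat A+\hat B-\vv r\vv c^\T\big\|,
\]
taken over all non-shrinking PATs $(m,n,\hat A,\hat B)$ and all $\vv r\in\R^m$, $\vv c\in\R^n$. We write $\delta_{\fac}$ and $\delta_{\max}$ for the defects in the two norms above.
\end{definition}

Some normalization of the PAT is needed, since otherwise $\alpha,\beta\to0$ would give every game defect zero. Heyman's manifold consists of the games that have a PAT of rank $1$. Multiplying such a PAT by a large constant makes it non-shrinking, so every game of the manifold has defect zero. This includes the games for which $\beta/\alpha$ is irrational.

In the following theorems the algorithm is given only the game and $\eta$. We take $1/\eta$ to be a positive integer.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, for any rational bimatrix game, computes $(\vv p,\vv q)$ with
\[
\reg(\vv p,\vv q)\leq\eta\,\delta_{\fac}
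\]
in time $(mn)^{\bigO(\eta^{-2}\log(2/\eta))}\LL^{\bigO(1)}$.
\end{theorem}

The same guarantee follows for the defects in the spectral and Frobenius norms, which are at least $\delta_{\fac}$. The defect $\delta_{\max}$ can be smaller, and for it we need more time.

\begin{theorem}\label{thm:max}
There is a deterministic algorithm that, for any rational bimatrix game, computes $(\vv p,\vv q)$ with
\[
\reg(\vv p,\vv q)\leq\eta\,\delta_{\max}
\]
in time $2^{\bigO((\eta^{-1}\log(mn))^7)}\LL^{\bigO(1)}$.
\end{theorem}

Theorem~\ref{thm:main} also enlarges the class of exactly solvable games. Recall that a game is nondegenerate if no mixed strategy has more pure best responses than the size of its support.

\begin{cor}\label{cor:exact}
Fix any $K>0$. An exact NE of a rational game with $\delta_{\fac}\leq K\mu$ can be computed in polynomial time. The real games satisfying this inequality include Heyman's manifold and an open neighborhood of each of its nondegenerate members.
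\end{cor}

For small enough $K$ it would suffice to solve a nearby rank-$1$ game and round. The point of the corollary is that $K$ is arbitrary. We do not claim that the inequality can be tested efficiently, and the algorithm does not need to test it.

Known hardness results limit how far the theorems can be strengthened.

\begin{prop}\label{prop:limits}
Suppose that some problem in PPAD has no polynomial time algorithm.
\begin{enumerate}
\item The running time in Theorem~\ref{thm:main} cannot be made polynomial in $\LL$ and $1/\eta$.
\item If $\vv r\vv c^\T$ in Definition~\ref{def:defect} is replaced by a matrix of rank at most $3$, no polynomial time algorithm guarantees any finite multiple of the defect.
\item Under the stronger Exponential Time Hypothesis for PPAD, there is a constant $\eta>0$ for which the running time in Theorem~\ref{thm:max} cannot be made polynomial.
\end{enumerate}
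\end{prop}

The corollary and the proposition are proved in Appendix~\ref{app:aux}.

\section{Proof of the Main Results}

We first write a PAT of the game as a rank-$1$ game plus a residual of size comparable to the defect. We then compress the residual, prove a fixed point lemma, and use the two together to find an approximate equilibrium. Section~\ref{sec:alg} assembles these steps.

\subsection{Splitting Off a Rank-1 Game}

A \emph{splitting} of a rational game is a rational non-shrinking PAT together with rational $\vv r,\vv c,R$ such that
\begin{equation}\label{eq:split}
\hat A+\hat B=\vv r\vv c^\T+R,\qquad \|\vv r\|_\infty\leq1 .
\end{equation}
We call $R$ the \emph{residual}. In this subsection $\|\cdot\|$ is either of our two norms, and $\delta$ is the corresponding defect.

\begin{fact}\label{fact:norm}
Let $X\in\R^{m\times n}$.
\begin{enumerate}
\item $\|X\|_{\max}\leq\|X\|\leq\sqrt n\,\|X\|_{\max}$, and $\|X\|=\|X\|_{\max}$ if $\rank X\leq1$.
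\item Let $\vv f\in[-1,1]^m$ and $\vv g\in[-1,1]^n$, fix a position $(i_0,j_0)$, and put
\[
X'=(I-\vv f\vv e_{i_0}^\T)\,X\,(I-\vv e_{j_0}\vv g^\T).
\]
Then $\rank X'\leq\rank X$ and $\|X'\|\leq4\|X\|$.
\end{enumerate}
\end{fact}

Part 1 follows from the Cauchy--Schwarz inequality, the choice $\vv t_j=\vv e_j$, and a factorization by scalars when the rank is one. For part 2, each entry of $X'$ combines four entries of $X$ with coefficients in $[-1,1]$. Also, $x_{ij}=\vv s_i^\T\vv t_j$ gives $x'_{ij}=(\vv s_i-f_i\vv s_{i_0})^\T(\vv t_j-g_j\vv t_{j_0})$.

The next lemma says that one step of rank reduction at a largest entry is optimal up to a constant. For the maximum norm this is a case of the maximal volume principle \cite{gt}.

\begin{lemma}\label{lem:cross}
Let $C=H+E$ be nonzero, with $\rank H\leq1$ and $\|E\|\leq\varepsilon$. Let $c_{i_0j_0}$ be an entry of $C$ of largest absolute value. Then $S=C-C^{(j_0)}C_{(i_0)}/c_{i_0j_0}$ satisfies $\|S\|\leq14\varepsilon$.
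\end{lemma}

\begin{proof}
Put $a=|c_{i_0j_0}|$. If $a\leq\varepsilon$, then $\|S\|_{\max}\leq2a\leq2\varepsilon$. Suppose $a>\varepsilon$. The $2\times2$ minors of $C-E$ vanish, so those of $C$ have absolute value at most $4a\varepsilon+2\varepsilon^2\leq6a\varepsilon$. Up to sign, each nonzero entry of $S$ is such a minor divided by $a$. In both cases $\|S\|_{\max}\leq6\varepsilon$.

Apply Fact~\ref{fact:norm} with $\vv f=C^{(j_0)}/c_{i_0j_0}$ and $\vv g^\T=C_{(i_0)}/c_{i_0j_0}$. Then $S=C'=H'+E'$, where $\|E'\|\leq4\varepsilon$ and $\rank H'\leq1$. Hence $\|H'\|=\|H'\|_{\max}\leq10\varepsilon$, and $\|S\|\leq14\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:split}
Given a rational game and a rational $\tau>0$, one can compute in polynomial time a list of splittings with the following property. If $\delta<\tau$, then some residual in the list satisfies $\|R\|\leq57\tau$.
\end{lemma}

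\begin{proof}
Let $X^\circ$ have entries $x_{ij}-x_{i1}-x_{1j}+x_{11}$. This is the operation of Fact~\ref{fact:norm} with $\vv f$ and $\vv g$ all ones. It sends every matrix of the form $\vv 1_m\vv u^\T+\vv v\vv 1_n^\T$ to zero, and $X-X^\circ$ always has this form. So for any $\alpha,\beta$ we can compute a PAT with $\hat A+\hat B=\alpha A^\circ+\beta B^\circ$. If $A^\circ=B^\circ=0$, this gives a splitting with $R=0$. Assume otherwise.

We describe the part of the list with $(\alpha,\beta)=(1,\gamma)$ and $\gamma\geq1$. The part with $(\alpha,\beta)=(\gamma,1)$ is built in the same way. Put $C(\gamma)=A^\circ+\gamma B^\circ$. Call $(i_0,j_0)$ a pivot if $c_{i_0j_0}(\gamma)$ is not the zero polynomial. For each pivot, let
\[
S(\gamma)=C(\gamma)-C(\gamma)^{(j_0)}C(\gamma)_{(i_0)}\big/c_{i_0j_0}(\gamma).
\]
The \emph{breakpoints} of the pivot are the root of $c_{i_0j_0}(\gamma)$, if any, and the real solutions of those equations
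\[
s_{ij}(\gamma)=l\tau/n,\qquad l\in\Z,\quad |l|\leq57n,
\]
that do not hold identically. They are roots of polynomially many rational polynomials of degree at most $2$. They cut $(1,\infty)$ into open intervals, and root isolation finds a rational point $\gamma'$ in each interval in polynomial time. For each such point, list the splitting with $\hat A+\hat B=C(\gamma')$ and $R=S(\gamma')$. The condition on $\vv r$ in \eqref{eq:split} is met by moving a scalar from $\vv r$ to $\vv c$.

Now suppose $\delta<\tau$, and take a PAT and a matrix $\vv r\vv c^\T$ that witness this. Dividing them by $\min(\alpha,\beta)$ does not increase the norm. By symmetry we may therefore assume $(\alpha,\beta)=(1,\gamma^*)$. The inequality is strict, so it survives a slight increase of $\gamma^*$. We may thus also assume that $\gamma^*>1$ and that $\gamma^*$ is not a breakpoint of any pivot.

Then $C(\gamma^*)\neq0$. By Fact~\ref{fact:norm} it lies within $4\tau$ of $(\vv r\vv c^\T)^\circ$, which has rank at most one. Take the pivot at a largest entry of $C(\gamma^*)$. Lemma~\ref{lem:cross} gives $\|S(\gamma^*)\|\leq56\tau$.

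Let $\gamma'$ be the point chosen for this pivot in the interval containing $\gamma^*$. On that interval each entry of $S$ is continuous, so it is either constant or stays between two consecutive multiples of $\tau/n$. Hence $\|S(\gamma')-S(\gamma^*)\|_{\max}\leq\tau/n$, and Fact~\ref{fact:norm} gives $\|S(\gamma')\|\leq57\tau$.
\end{proof}

\subsection{Compressing the Residual}

The residual affects the regret only through the vector $R^\T\vv p$. We need a continuous description of this vector by few coordinates.

\begin{definition}
A \emph{sketch} of $R$ with dimension $k\geq2$, rational tolerance $\theta\in(0,\frac12]$ and rational accuracy $\varepsilon>0$ is a pair of maps $h:\Delta_m\to\Ball\subset\R^k$ and $z:\R^k\to\R^n$ such that
\begin{enumerate}
\item $\|h(\vv p)-h(\vv p')\|_2\leq\|\vv p-\vv p'\|_1$ for all $\vv p,\vv p'$;
\item $\|\vv w-h(\vv p)\|_2\leq\theta$ implies $\|z(\vv w)-R^\T\vv p\|_\infty\leq\varepsilon$.
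\end{enumerate}
Both maps must send rational points to rational points, in time polynomial in the sizes of the point and of the sketch's description. The sketch is \emph{linear} if $h$ is linear.
\end{definition}

For the factorization norm we use dimension reduction, as in the work on approximate rank \cite{alsv}. We need the deterministic Johnson--Lindenstrauss theorem \cite{eio}. Given $N$ vectors and $\zeta\in(0,\frac12)$, it finds a linear map into dimension $\bigO(\zeta^{-2}\log N)$ that preserves their squared lengths within a factor $1\pm\zeta$. It takes time polynomial in the input size and $1/\zeta$.

\begin{lemma}\label{lem:sketchfac}
Let $R$ and $\rho>0$ be rational, and let $1/\xi$ be a positive integer. In time polynomial in the input size and $1/\xi$, one can either report correctly that $\|R\|_{\fac}>\rho$, or construct a linear sketch of $R$ with dimension $\bigO(\xi^{-2}\log(mn))$, tolerance $\xi/8$ and accuracy $\xi\rho$.
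\end{lemma}

\begin{proof}
By scaling, assume $\rho=1$. Consider the positive semidefinite matrices of order $m+n$ whose upper right block is $R$ and whose diagonal entries are at most $2$. They form a bounded convex set in the space of the two diagonal blocks. If $\|R\|_{\fac}\leq1$, take the Gram matrix of a factorization by vectors of length at most $1$ and add $\frac12I$. The set contains the Frobenius ball of radius $\frac12$ about this point. So the ellipsoid method \cite{gls} either finds a point of the set or shows that $\|R\|_{\fac}>1$.

A point of the set is the Gram matrix of vectors $\vv s_i',\vv t_j'$ of squared length at most $2$, whose inner products are the entries of $R$. They can be computed to any polynomial number of bits. Apply the Johnson--Lindenstrauss theorem with $\zeta=\xi/8$ to these vectors and to all $\vv s_i'\pm\vv t_j'$. The images of $\vv s_i'$ and $\vv t_j'$ have length at most $3/2$. By polarization their inner products change by at most $\xi/4$. Allowing for rounding, we obtain rational vectors $\vv s_i,\vv t_j$ of length at most $2$ such that $\vv s_i^\T\vv t_j$ is within $\xi/2$ of the $(i,j)$ entry of $R$.

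Put $h(\vv p)=\frac12\sum_ip_i\vv s_i$ and $z(\vv w)_j=2\vv w^\T\vv t_j$. Then $h$ maps into $\Ball$ and has property 1. If $\|\vv w-h(\vv p)\|_2\leq\xi/8$, then $|z(\vv w)_j-(R^\T\vv p)_j|\leq4\cdot\xi/8+\xi/2=\xi$.
\end{proof}

For the maximum norm we use a nonlinear sketch, which is constructed in Appendix~\ref{app:max}.

\begin{lemma}\label{lem:sketchmax}
Let $R$ and $\rho>0$ be rational with $\|R\|_{\max}\leq\rho$, let $1/\xi$ be a positive integer, and put $x=\xi^{-1}\log_2(mn)$. One can construct a sketch of $R$ with dimension $\bigO(x^6)$, tolerance $x^{-\bigO(1)}$ and accuracy $\xi\rho$, in time $2^{\bigO(x^6)}$ times a polynomial in the input size.
\end{lemma}

\subsection{Bisection Guided by the Degree}

We now find a discrete fixed point on a grid that may be exponentially fine in one direction. For a function $G$ on the vertices of a rectangular grid, let $\bar G$ be its multilinear interpolation. It is continuous, and it reproduces affine functions. At a point of a face of the grid, $\bar G$ is a convex combination of the values at the vertices of that face. Call a face \emph{critical} for $G$ if $\vv 0$ is in the convex hull of the values of $G$ at its vertices. This can be tested by a linear program.

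We write $\deg(g,\Omega)$ for the Brouwer degree modulo $2$ of $g$ on an open set $\Omega$, taken at $\vv 0$. Appendix~\ref{app:top} recalls its properties and proves the following lemma. A \emph{boundary facet} of a union of grid cubes is a facet that lies in exactly one of them.

\begin{lemma}\label{lem:degree}
Let $W$ be a union of $N$ cubes of a grid in $\R^k$, $k\geq2$, and let $G$ map the vertices of $W$ to $\Q^k$. If no boundary facet of $W$ is critical for $G$, then $\deg(\bar G,\inte W)$ can be computed in time polynomial in $N$, $2^k$ and the bit-length of the data.
\end{lemma}

Let $1/\kappa$ be a positive integer and let $\sigma$ be rational with $0<\sigma\sqrt k\leq1$. Let $D$ be the union of the closed cubes of the grid $\sigma\Z^k$ that meet $\Ball$. Then $\Ball\subset\inte D$ and $D\subset2\Ball$. The volume of $\Ball$ is at most $(2\pi e/k)^{k/2}$, so the number of cubes in $D$ is at most
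\begin{equation}\label{eq:count}
N=\big(9/(\sigma\sqrt k)\big)^k .
\end{equation}
They can be listed by searching outward from the origin. We give the cylinder $[-2,2]\times D$ the grid $\kappa\Z\times\sigma\Z^k$.

\begin{lemma}\label{lem:bisect}
Let $F$ assign to each grid point of the cylinder a rational point of $[-1,1]\times\Ball$. One can find a cell of the grid and convex weights $\omega_v$ on its vertices $v$ such that
\begin{equation}\label{eq:fixed}
\sum_v\omega_v\,v=\sum_v\omega_v\,F(v).
\end{equation}
The time is polynomial in $N$, the bit-lengths of $\kappa$ and $\sigma$, and the time to evaluate $F$.
\end{lemma}

\begin{proof}
Write $v-F(v)=(G_0(v),G(v))\in\R\times\R^k$. We must find a cell that is critical for the pair $(G_0,G)$.

\emph{An invariant of a level.} Fix a grid value $\lambda$ of the first coordinate, and test all cubes of $\{\lambda\}\times D$. If one is critical for $(G_0,G)$, we are done. Otherwise consider a cube that is critical for $G$. As $\omega$ ranges over the convex weights with $\sum\omega_vG(v)=\vv 0$, the number $\sum\omega_vG_0(v)$ ranges over an interval that omits $0$. Call the cube positive or negative according to the sign of this interval. Let $W_\lambda\subset D$ be the union of the negative cubes.

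A facet that is critical for $G$ contains a point of $\Ball$, because the last $k$ coordinates of $F$ lie in this convex set. Both grid cubes containing the facet therefore belong to $D$. Both are critical for $G$, and they have the same sign. So no boundary facet of $W_\lambda$ is critical for $G$, and Lemma~\ref{lem:degree} computes
\[
I(\lambda)=\deg\big(\bar G(\lambda,\cdot),\inte W_\lambda\big).
\]
If $\bar G(\lambda,\vv w)=\vv 0$, then $\vv w\in\Ball$. The interpolation weights show that every cube containing $\vv w$ is critical for $G$ and has the sign of $\bar G_0(\lambda,\vv w)$. Thus $\inte W_\lambda$ contains exactly those zeros of $\bar G(\lambda,\cdot)$ at which $\bar G_0<0$.

\emph{The two ends.} At $\lambda=2$ we have $G_0\geq1$, so $I(2)=0$. At $\lambda=-2$ we have $G_0\leq-1$, so by excision $I(-2)$ is the degree of $\bar G(-2,\cdot)$ on $\inte D$. This map has the form $\vv w-f(\vv w)$ with $f(\vv w)\in\Ball$. For $t\in[0,1]$ the map $\vv w-tf(\vv w)$ has no zero on $\partial D$. Hence $I(-2)=1$.

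\emph{The search.} After examining $\bigO(\log(4/\kappa))$ levels, bisection either finishes at one of them or finds adjacent levels with $I(\lambda)\neq I(\lambda+\kappa)$. We claim that some cell between these two levels is critical for $(G_0,G)$. If not, $(\bar G_0,\bar G)$ has no zero in this layer. Consider
\[
\Omega=\{(\lambda',\vv w)\in[\lambda,\lambda+\kappa]\times\inte D:\ \bar G_0(\lambda',\vv w)<0\}.
\]
At a point of its boundary relative to $[\lambda,\lambda+\kappa]\times\R^k$, either $\bar G_0=0$ or $\vv w\in\partial D$. In both cases $\bar G\neq\vv 0$. By homotopy invariance, $\bar G$ has the same degree on the two end sections of $\Omega$. By excision these degrees are $I(\lambda)$ and $I(\lambda+\kappa)$, a contradiction.

We finish by testing the at most $N$ cells of the layer. Since $2^k\leq N$, every step meets the time bound.
\end{proof}

\subsection{From a Fixed Point to an Approximate Equilibrium}

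\begin{prop}\label{prop:solve}
Given a splitting, and a sketch of its residual with dimension $k$, tolerance $\theta$ and accuracy $\varepsilon$, one can compute a pair of regret at most $4\varepsilon$. The time is a polynomial in the input size, multiplied by $(1/\theta)^{\bigO(k)}$ if the sketch is linear and by $(k/\theta)^{\bigO(k)}$ in general.
\end{prop}

\begin{proof}
For $\vv y\in\R^n$ define
\[
\Gamma_{\vv y}(\vv p,\vv q)=\max_i\,(\hat A\vv q)_i+\max_j\,(\vv y-\hat A^\T\vv p)_j-\vv y^\T\vv q .
\]
This function is convex in $(\vv p,\vv q)$, and $|\Gamma_{\vv y}-\Gamma_{\vv y'}|\leq2\|\vv y-\vv y'\|_\infty$. It is the duality gap of the zero-sum game with matrix $\hat A-\vv 1_m\vv y^\T$, so it vanishes at the saddle points of that game. By \eqref{eq:split}, the regret of $(\vv p,\vv q)$ in $(m,n,\hat A,\hat B)$ equals
\begin{equation}\label{eq:gap}
\Gamma_{\vv y^*}(\vv p,\vv q),\qquad\text{where }\ \vv y^*=(\vv r^\T\vv p)\,\vv c+R^\T\vv p .
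\end{equation}

Put $\kappa_0=1/\lceil1+\|\vv c\|_\infty/\varepsilon\rceil$ and $\sigma_0=\theta/(2\lceil\sqrt k\,\rceil)$. Call $\kappa_0\Z\times\sigma_0\Z^k$ the coarse grid. For a coarse grid point $u=(\lambda,\vv w)$, put
\[
\vv y_u=\lambda\vv c+z(\vv w).
\]
Let $(\vv p_u,\vv q_u)$ be the saddle point of $\hat A-\vv 1_m\vv y_u^\T$ returned by a fixed deterministic polynomial time linear programming algorithm. These are computed only when needed. Let $(\bar{\vv p},\bar{\vv q})$ be their multilinear interpolation.

Let $M=1$ if the sketch is linear, and $M=\lceil4(k+1)/\theta\rceil$ otherwise. Apply Lemma~\ref{lem:bisect} with $\kappa=\kappa_0/M$, $\sigma=\sigma_0/M$ and
\[
F(v)=\big(\vv r^\T\bar{\vv p}(v),\,h(\bar{\vv p}(v))\big)\in[-1,1]\times\Ball .
\]
One evaluation of $F$ needs at most $2^{k+1}$ saddle points, and \eqref{eq:count} gives $N\leq(36M/\theta)^k$. This proves the time bound.

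The lemma returns weights $\omega_v$ on a cell, which lies in some coarse cell $Q$. We output
\[
(\vv p,\vv q)=\sum_v\omega_v\,\big(\bar{\vv p}(v),\bar{\vv q}(v)\big).
\]
This is a convex combination of the saddle points at the vertices of $Q$. By \eqref{eq:fixed}, the cell $Q$ contains the point $(\vv r^\T\vv p,\vv w^*)$, where $\vv w^*=\sum_v\omega_vh(\bar{\vv p}(v))$.

We claim that $\|\vv w^*-h(\vv p)\|_2\leq\theta/2$. For a linear sketch the two points are equal. In general, $\bar{\vv p}$ is affine on each axis-parallel segment across $Q$ and takes values in $\Delta_m$. It therefore changes by at most $2/M$ in $\ell_1$ along an edge of the finer grid. Hence $\|\bar{\vv p}(v)-\vv p\|_1\leq2(k+1)/M\leq\theta/2$ for each vertex $v$ of the returned cell, and property 1 of the sketch proves the claim.

The last $k$ coordinates vary over $Q$ by at most $\sigma_0\sqrt k\leq\theta/2$ in Euclidean norm. So every vertex $u=(\lambda,\vv w)$ of $Q$ has $\|\vv w-h(\vv p)\|_2\leq\theta$ and $|\lambda-\vv r^\T\vv p|\leq\kappa_0$. Property 2 of the sketch gives
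\[
\|\vv y_u-\vv y^*\|_\infty\leq\kappa_0\|\vv c\|_\infty+\varepsilon\leq2\varepsilon .
\]
Since $\Gamma_{\vv y_u}(\vv p_u,\vv q_u)=0$, we get $\Gamma_{\vv y^*}(\vv p_u,\vv q_u)\leq4\varepsilon$ at every vertex of $Q$. By convexity, $\Gamma_{\vv y^*}(\vv p,\vv q)\leq4\varepsilon$. By \eqref{eq:gap} this bounds the regret in the PAT. The PAT is non-shrinking, so it also bounds the regret in the original game.
\end{proof}

\section{The Approximation Scheme around Rank 1 (ASR1)}\label{sec:alg}

The defect is not known in advance, so Algorithm~\ref{alg} tries every scale between the bound $\mu_0$ of Lemma~\ref{lem:round} and an upper bound on the defect. For Theorem~\ref{thm:main} it builds sketches by Lemma~\ref{lem:sketchfac}. For Theorem~\ref{thm:max} it checks whether $\|R\|_{\max}\leq\rho$ and then uses Lemma~\ref{lem:sketchmax}.

\begin{algorithm}[ht]
\caption{Computing a pair whose regret is at most $\eta$ times the defect}\label{alg}
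\begin{algorithmic}[1]
\Procedure{ASR1}{$A,B,\eta$}
\State $\xi\gets\eta/500$
\For{$\tau=\mu_0,2\mu_0,4\mu_0,\dots$, up to the first value above $n\|A+B\|_{\max}$}
\State $\rho\gets57\tau$
\For{each splitting listed by Lemma~\ref{lem:split} for $\tau$}
\State try to build a sketch of its residual $R$ with accuracy $\xi\rho$
\If{a sketch was built}
\State compute a pair of strategies by Proposition~\ref{prop:solve}
\State round it to a vertex pair by Lemma~\ref{lem:round} and record the result
\EndIf
\EndFor
\EndFor
\State \Return a recorded pair of least regret
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:max}]
Let $\delta$ be the defect in the relevant norm. By Fact~\ref{fact:norm}, $\delta\leq n\|A+B\|_{\max}$, so the algorithm tries some value $\tau>\delta$. Take the least such value. By Lemma~\ref{lem:split}, one of its splittings has $\|R\|\leq\rho$, and a sketch is built for this splitting. The recorded vertex pair has regret at most
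\[
4\xi\rho=\tfrac{228}{500}\,\eta\tau<\eta\tau/2 .
\]
If $\tau>\mu_0$, then $\tau/2\leq\delta$, and the regret is at most $\eta\delta$. If $\tau=\mu_0$, the regret is below the margin, so it is zero. This proves both error guarantees.

There are $\LL^{\bigO(1)}$ values of $\tau$ and $\LL^{\bigO(1)}$ splittings, all of polynomial bit-length. In the factorization norm the sketches are linear, with $k=\bigO(\eta^{-2}\log(mn))$ and $\theta=\xi/8$. Hence
\[
(1/\theta)^{\bigO(k)}=(mn)^{\bigO(\eta^{-2}\log(2/\eta))}.
\]
In the maximum norm, with $x$ as in Lemma~\ref{lem:sketchmax}, we have $(k/\theta)^{\bigO(k)}=2^{\bigO(x^6\log x)}\leq2^{\bigO(x^7)}$. In both cases, building the sketches and rounding fit within the stated time.
\end{proof}

\section{Conclusion}

The polynomial time solvability of Heyman's manifold is the zero-defect case of a guarantee that holds for every rational bimatrix game. Any fixed fraction of the defect can be reached in polynomial time for the factorization norm, and in quasi-polynomial time for the maximum norm.

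Two questions remain. The exponent in Theorem~\ref{thm:max} is larger than the one in \cite{lmm}, and we do not know whether time $(mn)^{\bigO(\log(mn)/\eta^2)}\LL^{\bigO(1)}$ is possible. Also, our averaging step controls only expected regret, so the theorems make no claim about well-supported equilibria.

\appendix

\section{Proofs of Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
On $P\times P'$ consider the function $s+t-\vv p^\T(A+B)\vv q$ of Mangasarian and Stone \cite{ms}. It is nonnegative, and it is affine in each of $(\vv p,t)$ and $(\vv q,s)$. It equals the regret when $s$ and $t$ are as small as possible, which is the case at vertices. Starting from the given pair, minimize it over $P$ and then over $P'$, each time taking an optimal vertex. The result is a vertex pair of no larger regret.

By Cramer's rule, the regret of any vertex pair is a rational number whose bit-length is bounded by an explicit polynomial in $\LL$. This gives $\mu_0$.
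\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Run \textsc{ASR1} with a fixed $\eta<1/K$. It returns a vertex pair of regret less than $\mu$, which is an exact NE. Games of the manifold satisfy the inequality because their defect is zero.

Now fix a nondegenerate game of the manifold. Its polyhedra $P$ and $P'$ are simple. Under small changes of the payoffs their vertices move continuously and keep their tight constraints, and no new vertices appear. Whether a vertex pair is an NE depends only on its tight constraints. So $\mu$ is bounded away from zero near this game. Keeping the PAT and $\vv r\vv c^\T$ fixed shows that $\delta_{\fac}$ tends to zero with the change in payoffs. Hence $\delta_{\fac}\leq K\mu$ on a neighborhood.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
An $n\times n$ game with payoffs in $[0,1]$ has $\delta_{\max}\leq2$ and $\delta_{\fac}\leq2\sqrt n$. Finding an $n^{-c}$-NE of such a game is PPAD-hard for a constant $c$ \cite{cdt}, which gives part 1. In part 2, games of rank $3$ would have defect zero, and finding an exact NE of such a game is PPAD-hard \cite{mehta}. For part 3, Rubinstein \cite{rubinstein} showed under the stated hypothesis that, for some constant $\varepsilon>0$, finding an $\varepsilon$-NE requires time $n^{\log^{1-o(1)}n}$.
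\end{proof}

\section{Results From Topology}\label{app:top}

All chains and degrees have coefficients in $\Z/2$. The degree $\deg(g,\Omega)$ is defined when $\Omega\subset\R^k$ is bounded and open and $g:\overline\Omega\to\R^k$ is continuous with no zero on $\partial\Omega$. We use these standard properties \cite{lloyd,dold}.
\begin{enumerate}
\item \emph{Normalization.} The identity has degree $1$ if $\vv 0\in\Omega$. A map without zeros has degree $0$.
\item \emph{Excision.} The degree is unchanged if $\Omega$ is replaced by a smaller open set containing the same zeros.
\item \emph{Homotopy invariance.} Let $\Omega$ be bounded and relatively open in $[a,b]\times\R^k$, and let $g$ have no zero on its relative boundary. Then the degree of $g(t,\cdot)$ on the section of $\Omega$ at $t$ does not depend on $t$.
\item \emph{Boundary formula.} Let $W$ be a finite union of grid cubes, $k\geq2$, and let $Z$ be the sum of its boundary facets. The map $g/\|g\|_1$ sends the class of the cycle $Z$ to $\deg(g,\inte W)$ times the fundamental class of the sphere $\{\vv y:\|\vv y\|_1=1\}$.
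\end{enumerate}

We also use two standard theorems. By the \emph{nerve theorem} \cite[Section 4.G]{hatcher}, the nerve of a finite cover of a nonempty convex set by relatively open convex subsets is contractible. By the \emph{acyclic carrier theorem} \cite[Section 13]{munkres}, two augmentation-preserving chain maps from a free chain complex are chain homotopic if they have a common acyclic carrier.

Triangulating each cube in the usual way would cost a factor $k!$, which is not polynomial in $mn$ when $k$ is of order $\log(mn)$. The proof below works with whole faces instead.

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
The boundary $\partial W$ is the cell complex formed by the boundary facets and their faces. It has at most $3^kN$ cells. Let $O$ be the boundary complex of the cross-polytope $\{\vv y:\|\vv y\|_1\leq1\}$. Its simplices correspond to the nonzero sign vectors $\vv s\in\{-1,0,1\}^k$.

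For a cell $E$ of $\partial W$, let $C_E$ be the convex hull of the values of $G$ at its vertices. By hypothesis $\vv 0\notin C_E$. Define
\[
O_E=\{\vv s\neq\vv 0:\ \text{some }\vv y\in C_E\text{ has }s_iy_i>0\text{ for all }i\text{ with }s_i\neq0\}.
\]
This subcomplex of $O$ can be found by at most $3^k$ linear programs. It is the nerve of the cover of $C_E$ by its intersections with the half-spaces $\{y_i>0\}$ and $\{y_i<0\}$, so it is contractible. If $E'\subset E$, then $O_{E'}\subset O_E$. Thus $E\mapsto O_E$ is an acyclic carrier.

We build a chain map $\varphi$ from $\partial W$ to $O$ by induction on dimension. For a vertex $E$, let $\varphi(E)$ be any vertex of $O_E$. For a cell $E$ of positive dimension, $\varphi(\partial E)$ is already defined and is a reduced cycle in $O_E$. It is therefore the boundary of a chain in $O_E$. We find such a chain by Gaussian elimination with at most $3^k$ unknowns, and call it $\varphi(E)$.

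The continuous map $\bar G/\|\bar G\|_1$ sends $E$ into $O_E$. Indeed, $\bar G(E)\subset C_E$, and for $\vv y\in C_E$ the point $\vv y/\|\vv y\|_1$ lies in the simplex given by the sign vector of $\vv y$. Viewed as maps into the singular chains of $O$, this map and $\varphi$ have a common acyclic carrier. They therefore agree on homology.

The cycle $\varphi(Z)$ has top dimension in the sphere $O$, so it is either zero or the sum of all facets of $O$. By the boundary formula, the degree is $0$ in the first case and $1$ in the second.
\end{proof}

\section{Compressing the Residual in the Maximum Norm}\label{app:max}

The coordinates of our sketch are distances to subsets of a net, as in Bourgain's embedding \cite{bourgain}. The nets come from sampling, as in \cite{lmm}, and the subsets are chosen by region growing, as in \cite{gvy}.

\begin{proof}[Proof of Lemma~\ref{lem:sketchmax}]
By scaling, assume $\rho=1$. All distances and balls in $\R^n$ refer to the $\ell_\infty$ norm. Let $Y=\{R^\T\vv p:\vv p\in\Delta_m\}\subset[-1,1]^n$.

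\emph{Nets.} For $t\in(0,1]$, let $Y_t\subset Y$ be the set of averages of $\lceil2\lceil\log_2(4n)\rceil/t^2\rceil$ rows of $R$, with repetition allowed. Sample this many rows from $\vv p$. By Hoeffding's inequality, each coordinate of their average differs from that of $R^\T\vv p$ by more than $t$ with probability at most $1/(2n)$. So every point of $Y$ is within $t$ of $Y_t$. Also $\log|Y_t|=\bigO(t^{-2}\log^2(mn))$.

Put
\[
a=\xi/5,\qquad J=|Y_a|,\qquad T=\lceil\log_{9/8}(J+1)\rceil,\qquad b=a/T,\qquad V=Y_{b/8}.
\]
Then $T=\bigO(x^2)$ and $\log|V|=\bigO(x^6)$. Call a pair of points of $V$ \emph{far} if their distance exceeds $4a$. A set $S\subset V$ \emph{separates} a pair if one point is in $S$ and the other has distance more than $b$ from $S$.

\emph{Separating a quarter of the pairs.} Let $\mathcal P$ be a nonempty set of far pairs. We find a set that separates at least a quarter of them. Give each point of $V$ a weight equal to the number of pairs in $\mathcal P$ containing it, divided by $2|\mathcal P|$. The total weight is $1$.

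Process the $J$ points of $Y_a$ in turn as centers, removing points from a copy of $V$. For the current center and $t=0,\dots,T$, let $\nu_t$ be $1/J$ plus the weight of the remaining points within distance $a+tb$. Since $\nu_T/\nu_0\leq J+1\leq(9/8)^T$, some $t<T$ has $\nu_{t+1}\leq\frac98\nu_t$. The remaining points within $a+tb$ form a cluster. The other remaining points within $a+(t+1)b$ are discarded. Remove both kinds.

Every point of $V$ is within $a$ of some center, so every point is eventually removed. Each cluster has diameter at most $4a$, and points in different clusters have distance more than $b$. The weight discarded in one step is at most $\nu_t/8$. The chosen values $\nu_t$ sum to at most $2$, so the total discarded weight is at most $1/4$.

It follows that at most half of the pairs in $\mathcal P$ contain a discarded point. Each of the others has its points in two different clusters. Color the clusters black and white greedily, so that at least half of these pairs receive both colors. The union of the black clusters separates at least a quarter of $\mathcal P$.

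\emph{The sketch.} Repeat this step on the far pairs not yet separated. We obtain nonempty sets $S_1,\dots,S_k$, with $k=\bigO(x^6)$, such that every far pair is separated by one of them. Add copies of $V$ if needed to make $k\geq2$. Let $g(\vv y)\in\R^k$ list the distances from $\vv y$ to these sets. Each coordinate of $g$ is $1$-Lipschitz and lies in $[0,2]$ on $Y$. The values of $g$ at a far pair differ by more than $b$ in some coordinate.

Put $h(\vv p)=g(R^\T\vv p)/(2k)$ and $\theta=b/(8k)$. Let $z(\vv w)$ be the first point $\vv y\in V$ that minimizes $\|g(\vv y)-2k\vv w\|_\infty$. Then $h$ maps into $\Ball$. It has property 1 because $\|R^\T(\vv p-\vv p')\|_\infty\leq\|\vv p-\vv p'\|_1$.

For property 2, suppose $\|\vv w-h(\vv p)\|_2\leq\theta$. Then $\|2k\vv w-g(R^\T\vv p)\|_\infty\leq b/4$. Choose $\vv y_0\in V$ within $b/8$ of $R^\T\vv p$. Then $g(\vv y_0)$ is within $3b/8$ of $2k\vv w$ in every coordinate, and by minimality so is $g(z(\vv w))$. These two values of $g$ differ by at most $3b/4$ in every coordinate, so $\vv y_0$ and $z(\vv w)$ are not a far pair. Therefore
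\[
\|z(\vv w)-R^\T\vv p\|_\infty\leq4a+b/8\leq\xi .
\]
The construction takes time polynomial in the input size and in the number of averages listed, which is $2^{\bigO(x^6)}$.
\end{proof}

\end{document}
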